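# The moment equations of the Hodgkin-Huxley system with random synaptic input: what they determine at each order

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a space-clamped Hodgkin-Huxley neuron, started from a fixed state, whose excitatory and inhibitory conductances are unrestricted Ornstein-Uhlenbeck processes, both with positive noise amplitude. Tuckwell and Ditlevsen approximated this model by closing its 27 moment equations of order at most two. We ask what the exact equations up to order $N$ imply when no closure is imposed and the moments are only required to come from probability distributions.

At no finite order do the equations bound the mean voltage, or bound its variance from above, however weak the noise. Up to order five (461 equations) they cannot detect, on a finite time interval, an applied current that is switched on after a positive delay. They even admit solutions arbitrarily close to any smooth voltage clamp. Five is best possible, because order six detects every such current that is nonrandom and nonzero. As $N\to\infty$ all solutions converge in distribution to the true law at each fixed time. If, however, the rate coefficients are capped outside an arbitrarily wide range of voltages, then no finite order detects the current.

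Finally, suppose that the neuron starts on a stable spiking cycle of the noise-free system and that the noise amplitudes are proportional to a small $\sigma$. The equations up to order $c\sigma^{-2}$ then have a solution that remains concentrated near the cycle for all time, so they cannot establish that noise inhibits spiking.

## 1 Introduction

The Hodgkin-Huxley (1952) (HH) system with random input has been studied mostly by simulation. Rodriguez and Tuckwell (1996, 1998) developed a deterministic alternative, in which differential equations are solved for approximate means and covariances, and firing probabilities are estimated from these. The method has been applied to HH neurons with additive noise (Hasegawa, 2003; Tuckwell and Jost, 2009).

Tuckwell and Ditlevsen (2016) extended it to the synaptic input of Destexhe et al. (2001), where the conductances are Ornstein-Uhlenbeck processes (OUPs). Their 27 equations reproduced the simulated mean and variance of the voltage in several cases with small noise, but were judged unsuitable when spikes are occasional. The computed variance usually exceeded the simulated one, and they raised the possibility that events too rare to be simulated were responsible. They regarded the fact that an OUP can be negative as a small defect. Their simulations also showed that weak noise can stop repetitive firing, as in Tuckwell et al. (2009).

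A natural way to improve the method is to take more equations. Closures of higher order can give unphysical results (Schnoerr et al., 2014). One can instead keep the exact equations up to some order and use the positivity of the underlying distribution to obtain rigorous bounds (Kuntz et al., 2016; Lamperski et al., 2017). On compact domains there is a quantitative convergence theory for such bounds (Schlosser et al., 2024).

Several obstacles are known. Fantuzzi and Goluskin (2020) gave deterministic examples on unbounded domains in which the dual bounds are not sharp or do not exist. Ahmadi et al. (2011) proved that the stable system $\dot x=-x+xy$, $\dot y=-y$ has no polynomial Lyapunov function, and this system has the form of a passive membrane with a decaying conductance. Lindner and Longtin (2006) showed that Gaussian conductances can make the stationary moments of a passive membrane infinite. Fantuzzi et al. (2016) found that stationary bounds of fixed degree for the van der Pol oscillator deteriorate as the noise vanishes.

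The present article establishes how much the exact moment equations contain for the model of Tuckwell and Ditlevsen, with noise in both conductances. All true moments are finite at finite times. Nevertheless, no finite order bounds the mean voltage (Theorem 1), and six is the exact order at which an applied current is first detected (Theorem 2). In the limit of high order the equations do determine the distribution, and hence the probability of being above threshold (Theorem 3). Given a stable spiking cycle, an order of at least $c\sigma^{-2}$ is needed to exclude perpetual firing (Theorem 4). The main tool for Theorem 2 is a converse to the usual Lyapunov bound on moments (Proposition 1).

## 2 The HH system with random synaptic currents and its moment equations

### 2.1 Description of model

The state is $x=(V,n,m,h,g_e,g_i)$ in $\mathcal X=\mathbb R\times[0,1]^3\times\mathbb R^2$, and we write $g=(g_e,g_i)$. With capacitance and membrane area absorbed into the other constants, the process $X_t$ satisfies

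$$
\begin{aligned}
dV&=f_V\,dt,\\
dy&=f_y\,dt,\qquad f_y=\alpha_y(V)(1-y)-\beta_y(V)y, && y=n,m,h,\\
dg_j&=-\tau_j^{-1}(g_j-\bar g_j)\,dt+\sigma_j\,dW_j, && j=e,i,
\end{aligned}\tag{1}
$$

where $W_e,W_i$ are independent standard Wiener processes and

$$
f_V=I+\bar g_Kn^4(V_K-V)+\bar g_{Na}m^3h(V_{Na}-V)+g_L(V_L-V)+g_e(V_E-V)+g_i(V_I-V).
$$

Throughout, $\sigma_e,\sigma_i,\tau_e,\tau_i>0$ and $V_E\ne V_I$. The other constants are arbitrary. The initial state $x_0$ is nonrandom, with $n,m,h\in(0,1)$.

The *standard rates* $\alpha_y,\beta_y$ are listed in the Appendix. *Capped rates* are any six smooth, positive, bounded functions that equal the standard ones on some open interval, for example $|V|<1000$ mV. A statement applies to both kinds unless one is specified.

We use $K$ and $c$ for positive constants that may change from line to line. With $\Gamma=1+|g_e|+|g_i|$ we have

$$
f_V=-(G+g_e+g_i)V+f^0,\qquad |f^0|\le K\Gamma, \tag{2}
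$$

where $G=G(n,m,h)$ is bounded and $f^0$ does not depend on $V$. The generator is

$$
L=f_V\partial_V+f_n\partial_n+f_m\partial_m+f_h\partial_h+L_g,
$$

with $L_g$ the generator of the two OUPs. The transition kernel is $Q_t$, the true law is $\pi_t=\delta_{x_0}Q_t$, and $\mu(F)$ means $\int F\,d\mu$.

Fix $T>0$. An *applied current* is a continuous adapted process $J$ that vanishes on $[0,t_0]$ for some nonrandom $t_0\in(0,T)$, and for which $\sup_{t\le T}|J_t|$ has finite moments of all orders. Adding $J$ to $f_V$ in Equ. (1) gives a process $\tilde X_t$, whose law we denote by $\rho_t$.

Voltage clamps are included. Given a smooth $v(t)$, put $\tilde V=(1-\chi)V+\chi v$, where $\chi$ rises smoothly from 0 to 1 just after $t_0$. Solve the gating equations along $\tilde V$ and set $J=d\tilde V/dt-f_V(\tilde X)$.

### 2.2 Solutions of order $N$

Let $\mathcal P_N$ be the space of polynomials in the six variables of total degree at most $N$.

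**Definition.** A *solution of order $N$* is a measurable family $(\mu_t)_{0\le t\le T}$ of probability measures on $\mathcal X$, with $\mu_0=\delta_{x_0}$, such that for every $P\in\mathcal P_N$

$$
\sup_t\mu_t(|P|)+\int_0^T\mu_t(|LP|)\,dt<\infty \tag{3}
$$

and

$$
\mu_t(P)=P(x_0)+\int_0^t\mu_s(LP)\,ds,\qquad 0\le t\le T. \tag{4}
$$

There are $\binom{N+6}{6}-1$ nontrivial equations, namely 27, 461 and 923 for $N=2$, 5 and 6. The system of Tuckwell and Ditlevsen results from the case $N=2$ on expanding about the mean and discarding central moments above the second. Any bound deduced from Equ. (4) and positivity on $\mathcal X$ must hold for all solutions of order $N$.

The equations for polynomials in $g$ alone form a closed linear system. Every solution of order $N$ therefore has the true conductance moments up to order $N$.

### 2.3 Two properties of the process

**Lemma 1.** *From any initial state, with or without an applied current, the supremum over $[0,T]$ of $|x|+|f_n|+|f_m|+|f_h|$ along the path has finite moments of all orders.*

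*Proof.* By Equ. (2) and Gronwall's inequality,

$$
1+|V_t|\le\Big(1+|V_0|+\int_0^t|J_s|\,ds\Big)\exp\Big(K\int_0^t\Gamma_s\,ds\Big). \tag{5}
$$

Since $\sup\Gamma$ has Gaussian tails, $\sup|V|$ and $\sup|\dot V|$ have all moments. This suffices for capped rates.

For standard rates let $(z,\alpha,\beta)$ be $(n,\alpha_n,\beta_n)$, $(m,\alpha_m,\beta_m)$ or $(1-h,\beta_h,\alpha_h)$. Then $\dot z=\alpha(1-z)-\beta z$, with $\alpha\le K(1+|V|)$ and $|\beta'|\le\beta$. Thus $u=\beta z$ satisfies $\dot u\le\beta(|\dot V|+\alpha-u)$, and so $u\le\max\{u(0),\sup(|\dot V|+\alpha)\}$. ∎

By Itô's formula, $\pi$ is a solution of every order, and

$$
\rho_t(P)=P(x_0)+\int_0^t\big[\rho_s(LP)+r^J_s(P)\big]ds,\qquad r^J_s(P)=\mathbb E\big[J_s\,\partial_VP(\tilde X_s)\big]. \tag{6}
$$

Let $\mathcal E_t(x,\omega)$ be the state reached from $x$ at time $t$ when $(\sigma_eW_e,\sigma_iW_i)$ is replaced by a continuous path $\omega$ with $\omega(0)=0$. This map is continuously differentiable, and for standard rates it is real analytic.

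**Lemma 2.** *For each $x\in\mathcal X$ and $t>0$ there is a smooth $\omega$ at which $D_\omega\mathcal E_t$ maps onto $\mathbb R^6$. Consequently the support of $\pi_t$ has nonempty interior.*

*Proof.* Choosing $\omega$ is equivalent to choosing the path $g$ with its given initial value. The vector $(V_E-V,V_I-V)$ never vanishes. Hence every smooth voltage path with the correct initial value and slope is produced by a smooth $g$.

Take a path equal to a constant $v$ on $[t/2,t]$. Here $v$ lies in the interval where the rates are standard, and is chosen so that the three numbers $\lambda_y=\alpha_y(v)+\beta_y(v)$ are distinct. This is possible because they are distinct analytic functions of $v$.

In the linearized system, any smooth variation $\hat V$ vanishing on $[0,t/2]$ is likewise produced by a variation of $g$. The resulting variation of $y(t)$ is $\int_{t/2}^tk_y\hat V\,ds$, where

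$$
k_y(s)=e^{-\lambda_y(t-s)}\,\partial_Vf_y(v,y(s))=A_ye^{\lambda_ys}+A_y'.
$$

We have $A_y\ne0$ because $\alpha_y'$ and $\beta_y'$ have strictly opposite signs. The three $k_y$ are thus linearly independent, so the variations of $V,n,m,h$ at time $t$ can be assigned freely. Variations of $g$ concentrated near time $t$ give vectors arbitrarily close to the last two coordinate vectors. The derivative is therefore onto.

It follows that the image of $\mathcal E_t(x_0,\cdot)$ contains an open set. This image lies in the support of $\pi_t$, since Wiener measure has full support. ∎

## 3 Perturbations that preserve the moment equations

### 3.1 Corrections and their cost

Fix $N$, a time $t_0\in(0,T)$ and a norm on $\mathcal P_N$. Let $e_x\in\mathcal P_N^*$ be evaluation at $x$. Let $\mathcal R$ be the space of continuous functions $r:[0,T]\to\mathcal P_N^*$ vanishing on $[0,t_0]$, with the supremum norm. Let $\mathcal A$ be the set of nonnegative $C^1$ functions on $[0,T]$ vanishing on $[0,t_0]$.

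A *correction with residual* $r\in\mathcal R$ is a measurable family of signed measures $\gamma_t$, zero for $t\le t_0$, such that $|\gamma_t|$ satisfies (3) and

$$
\gamma_t(P)=\int_0^t\big[\gamma_s(LP)+r_s(P)\big]ds,\qquad P\in\mathcal P_N.
$$

Suppose that $\nu_s=\chi(s)\delta_x$ with $\chi\in\mathcal A$, or that $\nu_s$ has a uniformly bounded density with respect to $\pi_s$. By Lemma 1, Dynkin's formula and Fubini's theorem,

$$
\gamma_t=\int_0^t\nu_sQ_{t-s}\,ds \tag{7}
$$

satisfies the preceding identity with $r_s(P)=\nu_s(P)$.

**Lemma 3.** *Every $r\in\mathcal R$ is the residual of a correction with $|\gamma_t|\le K\|r\|\,\pi_t$, where $K$ does not depend on $r$.*

*Proof.* By Lemma 2 the form $(P,P')\mapsto\pi_s(e^{-|x|^2}PP')$ is positive definite on $\mathcal P_N$. It is continuous in $s\in[t_0,T]$. Hence there are $p_s\in\mathcal P_N$, continuous in $s$, with $\pi_s(e^{-|x|^2}p_sP)=r_s(P)$ for all $P$ and $|e^{-|x|^2}p_s|\le K\|r\|$. Put $p_s=0$ for $s<t_0$ and take $\nu_s=e^{-|x|^2}p_s\pi_s$ in Equ. (7). ∎

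Define $\operatorname{cost}(r)$ as the infimum of those $\varepsilon\ge0$ for which some correction with residual $r$ satisfies $\gamma_t\ge-\varepsilon\pi_t$ for all $t$. The cost is subadditive and positively homogeneous. By Lemma 3 it is Lipschitz continuous.

### 3.2 The mean and variance of the voltage

**Theorem 1.** *Let $N\ge2$, $\varepsilon\in(0,1)$, $M\in\mathbb R$ and $R>0$. There is a solution of order $N$, with $\mu_t\ge(1-\varepsilon)\pi_t$ for all $t\le T$, under which the voltage at time $T$ has mean $M$ and variance at least $R$.*

*Proof.* Let $x_k^\pm$ have $V=\pm k$, $g_e=g_i=-k$ and the gating variables of $x_0$. From this state, $g_j(s)=-ke^{-s/\tau_j}+\xi_j(s)$, where the Gaussian processes $\xi_j$ do not depend on $k$. Choose $s_0\in(0,T/2)$ with $e^{-s_0/\tau_j}\ge3/4$ for both $j$, and put $\xi^*=\sup_{s\le s_0}(|\xi_e|+|\xi_i|)$.

Let $k$ be large. On the event $\xi^*\le k/4$ we have $g_e+g_i\le-5k/4$ and $\Gamma\le3k$ up to time $s_0$. Equ. (2) then gives $\pm f_V\ge k|V|$ whenever $\pm V\ge k$, so $\pm V_s\ge ke^{ks}$. The complementary event has probability at most $Ke^{-ck^2}$. By (5) and the Cauchy-Schwarz inequality, its contribution to $\mathbb E|V_s|$ tends to zero. Therefore

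$$
\pm\,Q_sV(x_k^\pm)\ge e^{ks_0/2},\qquad s_0/2\le s\le s_0.
$$

Take $t_0=T/2$ and $\chi\in\mathcal A$ of integral one, supported in $[T-s_0,T-s_0/2]$. Equ. (7) with $\nu_s=k^{-N-1}\chi(s)\delta_{x_k^\pm}$ gives a nonnegative correction $\gamma^\pm$. Its residual has norm $O(1/k)$, whereas $\pm\gamma_T^\pm(V)\ge k^{-N-1}e^{ks_0/2}$.

Lemma 3 supplies a correction $\eta^\pm$ with the opposite residual and $|\eta^\pm_t|\le(K/k)\pi_t$. For large $k$, the families $\pi+\gamma^\pm+\eta^\pm$ are nonnegative, dominate $(1-\varepsilon)\pi$ and satisfy Equ. (4). Taking $P=1$ shows that they have mass one.

Their mean voltages $M_\pm$ at time $T$ tend to $\pm\infty$. The mixture of the two that has mean $M$ is again a solution, and its variance is at least $(M_+-M)(M-M_-)$. ∎

### 3.3 Residuals of zero cost

Call a polynomial $\Phi$ a *Lyapunov polynomial* if $\Phi\ge1$ and $L\Phi\le K\Phi$ on $\mathcal X$ for some $K$. If $\Phi\in\mathcal P_N$, Gronwall's inequality bounds $\mu_t(\Phi)$ for all solutions of order $N$. The next result is a converse. Only the equations for polynomials dominated by a Lyapunov polynomial are binding, since all the others can be restored by moving arbitrarily little probability.

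**Proposition 1.** *There is a Lyapunov polynomial $\Phi\in\mathcal P_N$ with the following property. If $r\in\mathcal R$ and $r_t(P)=0$ for all $t$ and all $P\in\mathcal P_N$ with $P/\Phi$ bounded on $\mathcal X$, then $\operatorname{cost}(r)=0$.*

*Proof.* The set

$$
\mathcal K=\{\ell\in\mathcal P_N^*:\ \operatorname{cost}(\chi\ell)=0\ \text{for all }\chi\in\mathcal A\}
$$

is a closed convex cone. It contains every $e_x$, because Equ. (7) with $\nu_s=\chi(s)\delta_x$ gives a nonnegative correction. Put $\mathcal F=\mathcal K\cap(-\mathcal K)$, and let $\mathcal W\subset\mathcal P_N$ be the annihilator of this subspace.

Finite sums of terms $\chi\ell$ with $\chi\in\mathcal A$ and $\ell\in\mathcal F$ are dense among the residuals with values in $\mathcal F$. Hence every residual that vanishes on $\mathcal W$ has cost zero. By subadditivity, the cost of any residual depends only on its restriction to $\mathcal W$, and it does so continuously. In the rest of the proof, norms of functionals are those of their restrictions to $\mathcal W$.

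The image of $\mathcal K$ in $\mathcal P_N^*/\mathcal F=\mathcal W^*$ is a closed convex cone containing no line. There is therefore $\Phi_0\in\mathcal W$ such that

$$
\ell(\Phi_0)\ge\|\ell\|\qquad\text{for all }\ell\in\mathcal K. \tag{8}
$$

With $\ell=e_x$ this gives $\Phi_0\ge0$, and $|P|\le\|P\|\Phi_0$ on $\mathcal X$ for all $P\in\mathcal W$. It remains to show that $\Phi=1+\Phi_0$ is a Lyapunov polynomial.

If it is not, there are points $x_j$ with $L\Phi_0(x_j)\ge j(1+\Phi_0(x_j))$. Define $\ell_j(P)=-LP(x_j)$ and $w_j=1/\|\ell_j\|$. Since $\|\ell_j\|\ge L\Phi_0(x_j)/\|\Phi_0\|$, inequality (8) gives

$$
w_j\|e_{x_j}\|\le w_j\Phi_0(x_j)\le\|\Phi_0\|/j.
$$

Along a subsequence, $w_j\ell_j$ converges on $\mathcal W$ to a functional $\ell$ with $\|\ell\|=1$ and $\ell(\Phi_0)\le0$. Extend $\ell$ linearly to $\mathcal P_N$.

For $\chi\in\mathcal A$, the family $\chi(t)w_j\delta_{x_j}$ is a nonnegative correction with residual $\chi'w_je_{x_j}+\chi w_j\ell_j$. These residuals have cost zero, and their restrictions to $\mathcal W$ converge uniformly to that of $\chi\ell$. Thus $\operatorname{cost}(\chi\ell)=0$ and $\ell\in\mathcal K$, which contradicts (8). ∎

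## 4 The order at which an applied current is detected

**Theorem 2.** *Let $\rho_t$ be the law of the neuron with an applied current $J$.*

*(a) Suppose that the rates are standard and $N\le5$, or that they are capped and $N$ is arbitrary. For every $\varepsilon\in(0,1)$, the equations (4) of the neuron without the current have a solution of order $N$ with*

$$
\mu_t\ge(1-\varepsilon)\rho_t,\qquad 0\le t\le T.
$$

*(b) Suppose that the rates are standard and that $J$ is nonrandom and not identically zero. Then no sequence of solutions of order 6 converges weakly to $\rho_t$ for every $t\le T$.*

In case (a), choosing a clamp shows that the equations allow the voltage to be at rest, above threshold or on any smooth spike train, with probability at least $1-\varepsilon$ at each time after an arbitrarily short delay.

From now on we write $a=1-h$ and $b=1-n$.

### 4.1 Lyapunov polynomials

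**Lemma 4.** *For capped rates, every Lyapunov polynomial is independent of $V$. For standard rates, the same holds for Lyapunov polynomials of degree at most five.*

*Proof.* Suppose that $\Phi$ has degree $d\ge1$ in $V$, with leading coefficient $q(n,m,h,g)$. Since $\Phi\ge1$, $d$ is even and $q\ge0$.

*Step 1.* This step adapts the obstruction of Ahmadi et al. (2011). Let $\Sigma$ be the whole cube for capped rates, and its edge $n=m=1$ for standard rates. On $\Sigma\times\mathbb R^2$, divide $L\Phi\le K\Phi$ by $V^d$ and let $V\to+\infty$. For capped rates, do so along a sequence on which the rates converge. For standard rates, $f_n,f_m\to0$ and $f_h\to-h$ on $\Sigma$. In both cases

$$
-d(g_e+g_i)q+L^\infty q\le Kq\qquad\text{on }\Sigma\times\mathbb R^2,
$$

where $L^\infty$ differentiates only along $\Sigma\times\mathbb R^2$ and does not raise the degree in $g$.

If the restriction of $q$ is nonzero, let $q^*$ be its homogeneous part of highest degree in $g$. Sending $g$ to infinity along rays gives $q^*\ge0$ and $(g_e+g_i)q^*\ge0$. Then $q^*$ vanishes where $g_e+g_i<0$, and hence identically, a contradiction. So $q=0$ on $\Sigma\times\mathbb R^2$. This settles the capped case, and we continue with standard rates.

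*Step 2.* We take three further limits in $L\Phi\le K\Phi$, using the asymptotics in the Appendix.

- Dividing by $\beta_mV^d$ as $V\to-\infty$ gives $\partial_mq\ge0$.
- On the edge $m=0$, $h=1$, dividing by $\beta_nV^d$ as $V\to-\infty$ gives $\partial_nq\ge0$.
- Dividing by $V^{d+1}$ as $V\to+\infty$ gives $\mathcal Dq\le0$, where $\mathcal D=\frac{1-n}{100}\partial_n+\frac{1-m}{10}\partial_m$.

Recall that $q\ge0$. Step 1 and the first inequality give $q=0$ on the face $n=1$. The second then gives $q=0$ on the edge $m=0$, $h=1$. By the third, $q=0$ on the integral curves of $\mathcal D$ that leave this edge,

$$
n=1-b_0e^{-s/100},\qquad m=1-e^{-s/10},\qquad h=1\qquad(s\ge0,\ 0<b_0\le1). \tag{9}
$$

These cover an open part of the face $h=1$, so $q$ vanishes on that face too. Hence $ab$ divides $q$, and $\deg\Phi\le5$ forces $d=2$.

Write $\Phi=V^2q+Vq_1+q_0$. Positivity makes $q_1$ vanish wherever $q$ does, so $ab$ also divides $q_1$.

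*Step 3.* On the face $a=0$, $\Phi$ equals a polynomial $p_0(n,m,g)$ that does not depend on $V$. As $V\to+\infty$ on this face, $L\Phi=V^2\partial_aq+O(V)$. Thus $\partial_aq\le0$ there, and $q\ge0$ forces equality. So $a^2b$ divides $q$, and by the degree bound $q=\kappa a^2b$ with a constant $\kappa>0$.

As $V\to-\infty$ on the same face, $L\Phi=f_m\partial_mp_0+f_n\partial_np_0+O(1)$. As in Step 2 we obtain $\partial_mp_0\ge0$, and $\partial_np_0\ge0$ when $m=0$. Consequently

$$
p_0(0,0,g)\le p_0(1,0,g)\le p_0(1,1,g). \tag{10}
$$

*Step 4.* Put $a=z/V$ with $z\ge0$ fixed, and let $V\to+\infty$. Then

$$
\Phi\to\Psi=\kappa z^2b+zb\,p_1(n,m,g)+p_0(n,m,g)
$$

for a polynomial $p_1$. In this limit $f_V\partial_V\Phi$ and $L_g\Phi$ stay bounded. The gating terms of $L\Phi$, divided by $V$, tend to $\partial_z\Psi+\mathcal D\Psi$. Hence $\partial_z\Psi+\mathcal D\Psi\le0$.

Fix $g$, let $n,m$ follow Equ. (9) with $b_0=1$, and let $z=s$. Along this curve $\Psi$ is nonincreasing, starts at $p_0(0,0,g)$ and tends to $p_0(1,1,g)$. By (10) it is constant. But it is a finite linear combination of the linearly independent functions $s^je^{-\lambda s}$, and the coefficient of $s^2e^{-s/100}$ is $\kappa\ne0$. This is a contradiction. ∎

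**Lemma 5.** *For standard rates and each $v\in\mathbb R$, the sixth degree polynomial $P_v=(V-v)^2a^3b+a$ satisfies $LP_v\le K_v\Gamma^3$ on $\mathcal X$.*

*Proof.* With $u=V-v$,

$$
LP_v=2uf_Va^3b+(3u^2a^2b+1)(\beta_hh-\alpha_ha)+u^2a^3(\beta_nn-\alpha_nb).
$$

For bounded $V$ this is at most $K\Gamma$.

For large positive $V$ we have $\alpha_n\ge cu$, $\beta_h\le1$ and $u^2\beta_n\le1$. With $z=ua$, this gives $LP_v\le b(K\Gamma z^2-cz^3)+K\le K\Gamma^3$.

For large negative $V$ we have $\alpha_h\ge|u|$, $\alpha_h\ge u^2\beta_n$ and $u^2\beta_h\le1$. This gives $LP_v\le a^3b(K\Gamma u^2-3|u|^3)+K\le K\Gamma^3$. ∎

### 4.2 Proof of Theorem 2

(a) By Lemma 4, the polynomial $\Phi$ of Proposition 1 is independent of $V$, and so is every polynomial $P$ with $P/\Phi$ bounded. The residual $r^J$ in Equ. (6) belongs to $\mathcal R$ by Lemma 1, and it vanishes on all such $P$. Hence $-(1-\varepsilon)r^J$ has cost zero. Choose a correction with this residual and with $\gamma_t\ge-\varepsilon\pi_t$. The required solution is

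$$
\mu_t=(1-\varepsilon)\rho_t+\varepsilon\pi_t+\gamma_t.
$$

(b) By Lemma 5, the polynomial $p=K(1+g_e^4+g_i^4)$ satisfies $p\ge LP_v$ for a suitable $K$. Every solution of order 6 obeys

$$
\mu_t(P_v)+\int_0^t\mu_s(p-LP_v)\,ds=P_v(x_0)+\int_0^t\pi_s(p)\,ds.
$$

The functions $P_v$ and $p-LP_v$ are continuous and nonnegative. If solutions converge weakly to $\rho$ at all times, Fatou's lemma gives the same relation for $\rho$ with "$\le$" in place of equality. Since $\rho_s(p)=\pi_s(p)$, comparison with Equ. (6) yields

$$
\int_0^tr_s^J(P_v)\,ds=2\int_0^tJ_s\,\rho_s\big((V-v)a^3b\big)\,ds\le0
$$

for all $t\le T$ and all $v\in\mathbb R$. This expression is affine in $v$, so its slope is zero. Thus $\int_0^tJ_s\rho_s(a^3b)\,ds=0$ for all $t$. Since $a,b>0$ along every path, $J\equiv0$. ∎

## 5 Convergence as the order increases

Lemma 5 rests on the fact that $(1-h)(1-n)$ decays rapidly at extreme voltages of either sign. The same fact lets the equations of high order recover the whole distribution.

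**Theorem 3.** *For standard rates, let $\mu^N$ be any solution of order $N$ on $[0,T]$. Then $\mu_T^N$ converges weakly to $\pi_T$ as $N\to\infty$.*

In particular, $\pi$ is the only family that solves the equations of all orders. If $\pi_T(V=\theta)=0$, the infimum and supremum of $\mu_T(V>\theta)$ over solutions of order $N$ both converge to the true probability. Since the variance is lower semicontinuous under weak convergence, its infimum converges to the true variance. By Theorem 1 its supremum is infinite at every order.

### 5.1 Bounds valid for all solutions

Put

$$
w=ab,\qquad \langle V\rangle=(1+V^2)^{1/2},\qquad \Lambda=\alpha_h+\alpha_n,\qquad B=\beta_h+\beta_n.
$$

Then $0\le Lw+\Lambda w\le B$. For $U=\langle V\rangle w^2$, Equ. (2), the inequality $2wB\le\Lambda w^2+B^2/\Lambda$ and the Appendix bounds (16) give

$$
LU\le K\Gamma U-\Lambda U+K.
$$

Also $\Lambda\ge c\langle V\rangle\ge cU$. The polynomial $H=U^2=(1+V^2)w^4$ therefore satisfies $LH\le-\Lambda H+U(K\Gamma U+K-cU^2)$, and so

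$$
LH\le-\Lambda H+K\Gamma^3\,\mathbf 1\{H\le K\Gamma^2\}. \tag{11}
$$

Let $Z=1+H+g_e^2+g_i^2$ and $S=(\Lambda+\beta_mm)H$. We claim that for each integer $p\ge0$ and every solution of order $N\ge10p+20$,

$$
\sup_t\mu_t(Z^p)+\int_0^T\mu_t\big((Z^2+S)Z^p\big)\,dt\le K^{p+1}p!, \tag{12}
$$

with $K$ independent of $p$, $N$ and the solution.

As $H$ does not depend on $g$, (11) gives $LH^k=kH^{k-1}LH\le K^k\Gamma^{2k+2}$ for $k\ge1$. The conductance moments are the true Gaussian ones, so Equ. (4) gives $\mu_t(Z^k)\le K^{k+1}k!$ for $k\le p+2$.

For the term containing $S$, choose $M$ with $\alpha_m\le(M-1)\Lambda$ and set $A=(M+m)H$. Then $LA\le-S+K\Gamma^3$ by (11). Also $LZ^p\le Kp^2Z^{p+1}$. Since $A$ does not depend on $g$,

$$
L(AZ^p)=Z^pLA+A\,LZ^p\le-SZ^p+K(p+1)^2Z^{p+2}.
$$

Equ. (4) for the nonnegative polynomial $AZ^p$ completes the proof of (12).

### 5.2 Smooth test functions

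Let $O=\{x\in\mathbb R^6:n<1,\ h<1\}$, and define

$$
\Delta_N(\phi)=\mu^N_T(\phi(T,\cdot))-\phi(0,x_0)-\int_0^T\mu^N_s\big((\partial_s+L)\phi\big)\,ds.
$$

By Equ. (4), this vanishes when $\phi$ is a polynomial in $x$ of degree at most $N$ with coefficients that are $C^1$ in $s$. We show that

$$
\Delta_N(\phi)\to0\qquad\text{for every smooth }\phi\text{ with compact support in }[0,T]\times O. \tag{13}
$$

Consider the polynomial map

$$
Y=(w^4,\ w^4V,\ w^4n,\ w^4m,\ w^4h,\ g_e,\ g_i).
$$

It satisfies $|Y|^2\le KZ$ and $|LY|\le K(Z^2+S)$ on $\mathcal X$. The second bound follows from $\langle V\rangle w^3B\le\Lambda H+K$, $w^4|f_V|\le K\Gamma H$ and $w^4|f_y|\le KS$.

On $\mathcal X$ we can write $\phi(s,x)=F(s,Y(x))$ with $F$ smooth and compactly supported. To do so, take

$$
F(s,z)=\zeta(z_1)\,\phi(s,z_2/z_1,\dots,z_5/z_1,z_6,z_7),
$$

where $\zeta\in C_c^\infty(0,\infty)$ equals one at the values that $w^4$ takes on the support of $\phi$.

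Suppose that a function $F'$ and its derivatives $\partial_sF'$, $\nabla_zF'$, $\nabla_z^2F'$ are all bounded in modulus by $\eta(1+|z|^2)^p$. The chain rule and (12) then give

$$
\limsup_{N\to\infty}|\Delta_N(F'\circ Y)|\le\eta K^{p+1}p!. \tag{14}
$$

We now follow the classical argument that moments of Gaussian growth determine a distribution. Split $F=F_1+F_2$, where $F_1$ is the part of the Fourier integral in $z$ with frequencies of modulus at most $R$. Given $\eta>0$, choose $R\ge1$ so large that (14) applies to $F_2$ with $p=0$.

Subtract from $F_1$ its Taylor polynomial in $z$ of degree $2p-1$. This polynomial contributes nothing to $\Delta_N$ for large $N$. The remainder satisfies the hypothesis of (14) with $K_FR^{2p}/(2p-2)!$ in place of $\eta$, where $K_F$ depends only on $F$. Therefore

$$
\limsup_{N\to\infty}|\Delta_N(\phi)|\le K\eta+K_FR^{2p}K^{p+1}\frac{p!}{(2p-2)!}.
$$

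Letting $p\to\infty$ and then $\eta\to0$ proves (13).

### 5.3 Proof of Theorem 3

Let $\psi\in C_c^\infty(O)$ with $0\le\psi\le1$, and let $\eta>0$. The true paths stay in $O$. Choose a compact set $D_0\subset O$ that contains the support of $\psi$ and, with probability at least $1-\eta$, the whole path up to time $T$. Choose compact sets $D_1,D_2\subset O$ with $D_0\subset\operatorname{int}D_1$ and $D_1\subset\operatorname{int}D_2$.

Let $k\ge0$ be smooth, zero on $D_0$ and one outside $D_1$. Let $X'$ be the diffusion on $\mathbb R^6$, with generator $L'$, obtained by multiplying the drift by a smooth, compactly supported cutoff equal to one near $D_2$. The Feynman-Kac function

$$
u(s,x)=\mathbb E_x\Big[\psi(X'_{T-s})\exp\Big(-\lambda\int_0^{T-s}k(X'_t)\,dt\Big)\Big]
$$

is smooth and satisfies $(\partial_s+L')u=\lambda ku\ge0$. Moreover $u(0,x_0)\ge\pi_T(\psi)-\eta$.

From outside $D_2$, a path must travel a fixed distance with $k=1$ before it can reach the support of $\psi$. The coefficients of $X'$ are bounded, so for large $\lambda$ we have $u\le\eta$ outside $D_2$ at all times.

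Take a smooth, convex, nondecreasing $\Theta$ that vanishes on $(-\infty,\eta]$ and satisfies $z-2\eta\le\Theta(z)\le z$ for $z\ge0$. Then $\phi=\Theta(u)$ is supported in $[0,T]\times D_2$, and

$$
(\partial_s+L)\phi\ge0,\qquad\phi(T,\cdot)\le\psi,\qquad\phi(0,x_0)\ge\pi_T(\psi)-3\eta.
$$

By (13), $\liminf\mu_T^N(\psi)\ge\pi_T(\psi)-3\eta$. Since $\eta$ and $\psi$ are arbitrary and $\pi_T(O)=1$, we get $\liminf\mu_T^N(O')\ge\pi_T(O')$ for every open set $O'$. This is weak convergence. ∎

## 6 The order needed to establish inhibition by weak noise

Theorem 3 concerns a fixed time interval, whereas very weak noise needs a long time to stop a spike train. We now let $\sigma_e=\sigma s_e$ and $\sigma_i=\sigma s_i$, with $s_e,s_i>0$ fixed, and consider all times at once.

**Theorem 4.** *For standard rates, suppose that the noise-free system (1) has an asymptotically stable periodic orbit through $x_0$. Let $\mathcal U$ be any open neighborhood of this orbit. There is $c>0$ such that, for all sufficiently small $\sigma$ and all $1\le N\le c\sigma^{-2}$, some family $(\mu_t)_{t\ge0}$ is a solution of order $N$ on every finite interval and satisfies*

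$$
\mu_t(\mathcal U)\ge1-e^{-c/\sigma^2}\qquad\text{for all }t\ge0.
$$

*Proof.* The orbit lies in the interior of $\mathcal X$. By stability there are a compact neighborhood $\mathcal B$ of it and a time $t_1>0$ such that noise-free paths from $\mathcal B$ remain in a compact subset of $\mathcal U$ and lie in $\operatorname{int}\mathcal B$ at time $t_1$. Let $\Omega=(s_eW_e,s_iW_i)$.

A noisy path from $\mathcal B$ can leave $\mathcal U$ before time $t_1$, or end outside $\mathcal B$, only if $\sup_{t\le t_1}|\sigma\Omega_t|$ exceeds a fixed positive number. For some $\eta>0$ and all small $\sigma$, this has probability at most $e^{-4\eta/\sigma^2}$.

*Step 1.* We find finitely many balls in $\mathcal B$, independent of $\sigma$, such that for each $x\in\mathcal B$ one of them, $\mathcal B'$, satisfies

$$
\delta_xQ_{t_1}\ge e^{-\eta/\sigma^2}\,\mathrm{Leb}|_{\mathcal B'} \tag{15}
$$

for all small $\sigma$.

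Fix $x$ and take $\omega$ from Lemma 2. Let $\mathcal H$ be the span of $\omega$ and six smooth directions in which the Jacobian determinant of $\mathcal E_{t_1}(x,\cdot)$ at $\omega$ is nonzero. By analyticity, this determinant is also nonzero at $\theta\omega$ for arbitrarily small $\theta>0$.

Orthogonal projection in the Cameron-Martin space gives $\Omega=\Omega'+\Omega''$, where the two terms are independent and $\Omega'$ is a nondegenerate centered Gaussian vector in $\mathcal H$. Fix $\theta$ so small that $\mathcal E_{t_1}(x,\theta\omega)\in\operatorname{int}\mathcal B$, and that for small $\sigma$ the density of $\sigma\Omega'$ exceeds $e^{-\eta/(2\sigma^2)}$ on a fixed neighborhood of $\theta\omega$.

Let $x'$ be near $x$ and let $\omega''$ be uniformly small. By the inverse function theorem, the map $\omega'\mapsto\mathcal E_{t_1}(x',\omega'+\omega'')$ carries Lebesgue measure on that neighborhood to a measure which dominates a fixed multiple of Lebesgue measure on a fixed ball in $\mathcal B$. The path $\sigma\Omega''$ is sufficiently small with probability tending to one. This gives (15) near $x$, and compactness of $\mathcal B$ completes the step.

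*Step 2.* We show that if $P\in\mathcal P_N$ is nonnegative on $\mathcal B$, then $Q_{t_1}P\ge0$ on $\mathcal B$. Expansion in products of Legendre polynomials on a cube inside $\mathcal B'$ gives

$$
|P(z)|\le K^N(1+|z|)^N\int_{\mathcal B'}|P|,\qquad z\in\mathbb R^6,
$$

with $K$ independent of $N$. For $x\in\mathcal B$, (5) gives $1+|X_{t_1}|\le K\exp(K\sigma\sup_{t\le t_1}|\Omega_t|)$. Hence for $N\le\sigma^{-2}$,

$$
\mathbb E_x(1+|X_{t_1}|)^{2N}\le K^Ne^{KN^2\sigma^2}\le (K')^N.
$$

Use (15) inside $\mathcal B$ and the Cauchy-Schwarz inequality outside it. This yields

$$
Q_{t_1}P(x)\ge\big(e^{-\eta/\sigma^2}-K^Ne^{-2\eta/\sigma^2}\big)\int_{\mathcal B'}P.
$$

The right side is nonnegative for $N\le c\sigma^{-2}$ if $c$ is small enough.

*Step 3.* Let $\nu$ be a probability measure on $\mathcal B$. By Step 2 and the separation theorem, the moment vector of $\nu Q_{t_1}$ lies in the compact convex hull of $\{e_x:x\in\mathcal B\}$. So some finitely supported probability measure on $\mathcal B$ has the same moments up to order $N$ as $\nu Q_{t_1}$.

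Starting from $\nu_0=\delta_{x_0}$, choose $\nu_{k+1}$ in this way from $\nu_k$, and put

$$
\mu_t=\nu_kQ_{t-kt_1},\qquad kt_1\le t<(k+1)t_1.
$$

The moment equations hold within each interval, and the moments agree at the junctions. Finally, $\mu_t(\mathcal U)\ge1-e^{-4\eta/\sigma^2}$ for all $t$. ∎

Thus, whenever weak noise does eventually remove a fixed fraction of the probability from $\mathcal U$, a hierarchy that shows this must have order greater than $c\sigma^{-2}$. It then contains at least a constant times $\sigma^{-12}$ equations.

## 7 Discussion and conclusions

The closed equations of Tuckwell and Ditlevsen succeed for the mean and variance under small noise and are unsuitable for occasional spikes. For the exact equations with standard rates the position is the opposite. They determine the probability of being above threshold at a fixed time to any accuracy, provided the threshold is not an atom of the voltage law. Yet they never bound the mean, and they bound the variance only from below.

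This does not contradict the agreement found with simulation. A closure adds the assumption that the distribution is concentrated, and that assumption may well be accurate. Theorem 1 shows that its accuracy cannot be deduced from any finite number of moment equations and positivity. In particular, these alone can never exclude a large contribution to the variance from rare events. Outside information is needed, such as the pathwise estimate (5).

Theorems 1 and 2(a) exploit the unrestricted OUPs, and the solutions constructed there put a small probability on states with no physiological meaning. The positive results also depend on such states. Capping the rates beyond $\pm1000$ mV changes no sample path that stays within that range, but it replaces Theorem 3 by the failure of every finite order. Theorem 4 makes no use of negative conductances.

Proposition 1 uses little about the HH system beyond the integrability in Lemma 1 and the support property in Lemma 2. It should therefore help to decide, for other models, which moment bounds are worth computing.

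Some questions remain open. We have required noise in both conductances, and Theorem 3 gives no rate of convergence. In Theorem 4 the stable orbit is a hypothesis, supported by the simulations of Tuckwell and Ditlevsen, and we have not proved a matching upper bound on the order.

## 8 Appendix: the standard rate coefficients

With $V$ the depolarization in mV,

$$
\alpha_n=\frac{10-V}{100\,[e^{(10-V)/10}-1]},\qquad
\alpha_m=\frac{25-V}{10\,[e^{(25-V)/10}-1]},\qquad
\alpha_h=\frac{7}{100}e^{-V/20},
$$

$$
\beta_n=\frac18e^{-V/80},\qquad
\beta_m=4e^{-V/18},\qquad
\beta_h=\frac1{e^{(30-V)/10}+1}.
$$

All six are positive and real analytic on $\mathbb R$. The derivatives of $\alpha_n,\alpha_m,\beta_h$ are positive, and those of $\beta_n,\beta_m,\alpha_h$ are negative.

As $V\to+\infty$, we have $\alpha_n\sim V/100$ and $\alpha_m\sim V/10$, while $1-\beta_h$, $\beta_n$, $\beta_m$ and $\alpha_h$ decay exponentially.

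As $V\to-\infty$, the coefficients $\alpha_n$, $\alpha_m$ and $\beta_h$ decay exponentially, while $\beta_n$, $\alpha_h/\beta_n^2$ and $\beta_m/\alpha_h$ grow exponentially.

In the notation of Section 5.1, it follows that for all $V$

$$
\Lambda\ge c\langle V\rangle,\qquad\langle V\rangle B^2\le K\Lambda,\qquad\alpha_m+B\le K\Lambda. \tag{16}
$$

## References

Ahmadi, A.A., Krstic, M., Parrilo, P.A., 2011. A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. Proc. 50th IEEE Conference on Decision and Control, 7579-7580.

Destexhe, A., Rudolph, M., Fellous, J.-M., Sejnowski, T.J., 2001. Fluctuating synaptic conductances recreate in vivo-like activity in neocortical neurons. Neuroscience 107, 13-24.

Fantuzzi, G., Goluskin, D., 2020. Bounding extreme events in nonlinear dynamics using convex optimization. SIAM J. Appl. Dyn. Syst. 19. arXiv:1907.10997.

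Fantuzzi, G., Goluskin, D., Huang, D., Chernyshenko, S.I., 2016. Bounds for deterministic and stochastic dynamical systems using sum-of-squares optimization. SIAM J. Appl. Dyn. Syst. 15. arXiv:1512.05599.

Hasegawa, H., 2003. Dynamical mean-field theory of noisy spiking neuron ensembles: application to the Hodgkin-Huxley model. arXiv:cond-mat/0302502.

Hodgkin, A.L., Huxley, A.F., 1952. A quantitative description of membrane current and its application to conduction and excitation in nerve. J. Physiol. 117, 500-544.

Kuntz, J., Ottobre, M., Stan, G.-B., Barahona, M., 2016. Bounding stationary averages of polynomial diffusions via semidefinite programming. SIAM J. Sci. Comput. 38, A3891-A3920.

Lamperski, A., Ghusinga, K.R., Singh, A., 2017. Analysis and control of stochastic systems using semidefinite programming over moments. arXiv:1702.00422.

Lindner, B., Longtin, A., 2006. Comment on "Characterization of subthreshold voltage fluctuations in neuronal membranes," by M. Rudolph and A. Destexhe. Neural Computation 18, 1896-1931.

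Rodriguez, R., Tuckwell, H.C., 1996. Statistical properties of stochastic nonlinear dynamical models of single spiking neurons and neural networks. Phys. Rev. E 54, 5585.

Rodriguez, R., Tuckwell, H.C., 1998. Noisy spiking neurons and networks: useful approximations for firing probabilities and global behavior. BioSystems 48, 187-194.

Schlosser, C., Tacchi, M., Lazarev, A., 2024. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

Schnoerr, D., Sanguinetti, G., Grima, R., 2014. Validity conditions for moment closure approximations in stochastic chemical kinetics. J. Chem. Phys. 141, 084103. arXiv:1407.8316.

Tuckwell, H.C., Ditlevsen, S., 2016. The space-clamped Hodgkin-Huxley system with random synaptic input: inhibition of spiking by weak noise and analysis with moment equations. arXiv:1604.04796.

Tuckwell, H.C., Jost, J., 2009. Moment analysis of the Hodgkin-Huxley system with additive noise. Physica A 388, 4115-4125.

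Tuckwell, H.C., Jost, J., Gutkin, B.S., 2009. Inhibition and modulation of rhythmic neuronal spiking by noise. Phys. Rev. E 80, 031907.
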